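# An Adversarial Analysis of Random Coefficients in Binary Choice Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study the binary choice panel model in which some regressors have correlated individual-specific coefficients and the errors are only conditionally stationary. The sharp identified set for the common coefficient is characterized by moment inequalities that, unlike Manski's, depend on the joint distribution of the outcomes. Suppose the random-coefficient regressors never repeat a value. With bounded regressors, a bounded error density, and outcome probabilities bounded away from zero, the set contains a neighborhood of the true coefficient for every number of periods $T$. I then bound its size for data with serially independent shocks, bounded heterogeneity, and covariates with full support on a ball. The set shrinks exponentially in $T$ when the random-coefficient regressors are continuous, with an explicit exponent in a logit design. It shrinks at rate $1/T$, up to a logarithm, under individual trends whose density is bounded above and below on an interval. When trends are allowed but absent from the data, and the fixed effect is independent of a binary regressor, identification of that regressor's sign has an explicit threshold of order $T^{-3/2}$.

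**Keywords:** partial identification, correlated random coefficients, individual trends, conditional stationarity.

## 1. Introduction

Comparing an individual's choices across periods removes an additive fixed effect. Manski (1987) showed that this identifies the coefficients of a binary choice model, up to scale, without a parametric error distribution. Individuals may also differ in their slopes or their trends, which leads to the model

$$Y_t=1\{X_t'\beta+W_t'\alpha+V_t\ge0\},\qquad t=1,\dots,T. \tag{1}$$

Here $\beta\in\mathbb R^k$ is common, and $\alpha\in\mathbb R^d$ is individual-specific and may depend arbitrarily on the regressors. Any additive fixed effect is included in $V_t$.

Botosaru, Loh, and Muris (2024) characterize identified sets through a game. A critic chooses a feature of the data, and a defender chooses a latent distribution to reproduce it. Their Remark 5.1 notes that the characterization applies to (1) under conditional stationarity, but does not describe the resulting set. This paper asks what the critic can learn about $\beta$ once the defender controls $\alpha$.

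The three-period case shows the form of the answer. Let $W_t$ be a linear trend. If $X_2'\beta$ is at least the average of $X_1'\beta$ and $X_3'\beta$, the model requires

$$E[Y_2\mid X]\ge E[Y_1Y_3\mid X]. \tag{2}$$

This inequality and its mirror image exhaust the model. The product $Y_1Y_3$ appears even though serial dependence is unrestricted. Three further findings follow from the extension of (2) to any $T$.

The first is that point identification requires exact stayers, meaning individuals with $W_s=W_t$ for some $s\ne t$. This holds when $X_t$ and the error density are bounded and every outcome sequence has probability bounded away from zero. Individuals whose regressors come arbitrarily close to repeating do not suffice, however long the panel.

The second concerns the size of the set. For data with serially independent shocks, bounded heterogeneity, and covariates with full support on a ball, its radius is $e^{-\Theta(T)}$ when $W_t$ is continuous. I compute the exponent for logit data in which a scalar random coefficient is allowed but absent. With individual trends whose density is bounded above and below on an interval, the radius lies between constant multiples of $1/(T\log T)$ and $1/T$. In both designs, a critic who sees only one-period choice probabilities cannot improve on $1/T$.

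The third is the exact cost of allowing for trends that are not there. For a scalar regressor, I give a necessary and sufficient condition for identification of the sign. In a design with a binary regressor, independent shocks, and a bounded fixed effect independent of the regressor, the condition becomes a threshold on the average treatment effect. The threshold is an explicit constant times $T^{-3/2}$.

### 1.1 Related literature

The closest work is Botosaru, Loh, and Muris (2024) and its successor, Botosaru, Loh, and Muris (2026), which develops certified computation and inference. I use their definition of the identified set and their discrepancy function. To my knowledge, the inequalities and bounds below for model (1) are new.

Stationarity with additive effects is studied by Manski (1987), Khan, Ponomareva, and Tamer (2023), Mbakop (2023), Pakes and Porter (2024), and Gao and Wang (2024). Chernozhukov et al. (2013) bound average effects in nonseparable models under the same restriction. Chesher, Rosen, and Zhang (2026) project out individual effects, using restrictions that do not condition on them.

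For linear panels with correlated random coefficients, see Chamberlain (1992), Graham and Powell (2012), and Botosaru and Powell (2026). Near-stayers are a source of identification in Graham and Powell (2012), as they are in the dynamic binary model of Honoré and Kyriazidou (2000). Theorem 2 shows that they do not deliver point identification here.

For binary outcomes, Thomas (2006) proposes logit and smoothed maximum score estimators with individual trends. Dano, Honoré, and Weidner (2025) study logit models with general fixed effects, and Beyhum et al. (2026) study average effects with random coefficients and a known error distribution. Theorem 2 is in the spirit of the impossibility result of Chamberlain (2010) for bounded regressors.

Two tools are borrowed. The duality behind Theorem 1 is the standard one for convex hulls of unions of polyhedra (Balas, 1998). The count of nearly coincident lines in Theorem 4 follows Córdoba (1977).

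**Organization.** Section 2 characterizes the identified set. Section 3 establishes the failure of point identification. Sections 4 and 5 treat continuous regressors and individual trends. Appendix A contains additional remarks, and Appendix B contains the proofs.

**Notation.** Write $Y=(Y_1,\dots,Y_T)'$ with $T\ge2$, and $\Delta Y_t=Y_{t+1}-Y_t$. The covariate path is $\mathbf X=(X_t,W_t)_{t\le T}$, with value $\mathbf x$. The Euclidean norm is $\|\cdot\|$, and $\mathbb B^k$ is the closed unit ball in $\mathbb R^k$. The dual of a cone $K$ is $K^*=\{\lambda:\lambda'q\ge0\text{ for all }q\in K\}$. The logistic distribution function is $\Lambda$. Positive constants $c$ and $C$ do not depend on $T$.

## 2. Main result

The researcher maintains (1) and the following restriction,and nothing else.

**Assumption 2.1.** $V_t\mid\alpha,\mathbf X\overset{d}{=}V_1\mid\alpha,\mathbf X$ for every $t$.

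Let $\mathcal M_\beta$ be the set of distributions of $(Y,\mathbf X)$ that the model generates at $\beta$, and let $\mu^*$ be the observed distribution. The identified set $\Theta_{\mathrm I}$ consists of the $\beta$ for which $\mu^*$ lies in the total variation closure of $\mathcal M_\beta$. The discrepancy function is

$$D(\beta)=\sup_{0\le\phi\le1}\ \inf_{\mu\in\mathcal M_\beta}\big(E_{\mu^*}[\phi]-E_\mu[\phi]\big),$$

where $\phi$ ranges over Borel functions.

Fix $\beta$ and $\mathbf x$. A value $a$ of the random coefficient ranks the periods by the index $z_t(a)=x_t'\beta+w_t'a$. The vectors that respect this ranking form the cone

$$K(a)=\{q\in\mathbb R^T:\ q_s\le q_t\text{ whenever }z_s(a)\le z_t(a)\}.$$

Call a finite set $\mathcal L\subset\mathbb R^T$ *admissible* at $(\beta,\mathbf x)$ if it meets $K(a)^*$ for every $a\in\mathbb R^d$.

**Theorem 1 (Main result).** *For any $\mu^*$, the following are equivalent:*

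1. *$\mu^*\in\mathcal M_\beta$.*
2. *$\beta\in\Theta_{\mathrm I}$.*
3. *$D(\beta)=0$.*
4. *For almost every $\mathbf x$ and every $\mathcal L$ admissible at $(\beta,\mathbf x)$,*

$$E\Big[\max_{\lambda\in\mathcal L}\lambda'Y\,\Big|\,\mathbf X=\mathbf x\Big]\ge0. \tag{3}$$

*Proof.* See Section B.1. ∎

The covariates may be discrete or continuous. Without random coefficients there is one cone, and (3) reduces to Manski's inequalities. With $T=2$ and $w_1\ne w_2$, the cones cover $\mathbb R^2$ and the model imposes no restriction. The first informative case has a closed form.

**Corollary 1.** *Let $T=3$, $d=1$, and suppose the $W_t$ are almost surely distinct. On each path, label the periods so that $w_1<w_2<w_3$, and set*

$$e(\beta)=x_2'\beta-\frac{(w_3-w_2)x_1'\beta+(w_2-w_1)x_3'\beta}{w_3-w_1}.$$

*Then $\beta\in\Theta_{\mathrm I}$ if and only if, for almost every $\mathbf x$,*

$$e(\beta)\ge0\ \Longrightarrow\ E[Y_2\mid\mathbf x]\ge E[\min(Y_1,Y_3)\mid\mathbf x],$$

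$$e(\beta)\le0\ \Longrightarrow\ E[Y_2\mid\mathbf x]\le E[\max(Y_1,Y_3)\mid\mathbf x].$$

**Example 2.1.** Let $W_t=t$, let $X_t\in\{0,1\}$ with all eight paths possible, and let the data come from a logit model with $\beta_0>0$ and no heterogeneity. The path $(1,0,1)$ excludes $\beta\le0$ when $\Lambda(\beta_0)^2>1/2$, and the path $(0,1,0)$ does so when $\Lambda(\beta_0)>3/4$. No other path does. The sign is therefore identified exactly when $\beta_0>\log(1+\sqrt2)\approx0.88$.

### Intuition

The defender sorts individuals into types, one for each ranking. Within a type, average outcomes must respect the ranking. The critic prepares a linear test for each type, with nonnegative mean if the type is genuine. The defender then sends each outcome sequence to the type whose test scores it highest, which produces the maximum in (3).

The joint distribution matters because the defender can only sort sequences that occur. If few individuals have outcomes that look monotone in $w_t$, few can be assigned a very large coefficient.

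## 3. Models without stayers

**Theorem 2.** *Let the data be generated by the model at $\beta_0$, with $\|X_t\|\le1$ and $W_1,\dots,W_T$ almost surely distinct. Suppose that, given $(\alpha,\mathbf X)$, $V_1$ has a density bounded by $\bar h$ and each outcome sequence has probability at least $\rho>0$. Then*

$$\{\beta:\|\beta-\beta_0\|\le\rho/(2\bar h)\}\subseteq\Theta_{\mathrm I}.$$

When $k\ge2$, the direction of $\beta_0$ is therefore not point identified. The bound does not depend on how close the $W_t$ are to one another. By contrast, Manski's inequality holds unchanged on the event $W_1=W_2$. If that event has positive probability, his conditions imposed on it give point identification up to scale.

To measure the size of $\Theta_{\mathrm I}$, I specify how the data are generated. The next assumption describes $\mu^*$ and is not imposed by the researcher.

**Assumption 3.1.** The data are generated by (1) at $\beta_0$, with $b=\|\beta_0\|>0$ and $V_t=\eta+\varepsilon_t$.

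- (i) The $\varepsilon_t$ are i.i.d. and independent of $(\eta,\alpha,\mathbf X)$. The function $H(z)=P(z+\varepsilon_t\ge0)$ has a bounded, continuous, positive derivative.
- (ii) $\|X_t\|\le1$, $\|W_t\|\le1$, $|\eta|\le B$, and $\|\alpha\|\le B$.

Let $\bar h=\sup H'$. Choose $\kappa>0$ and $\underline h>0$ such that $\kappa\le H\le1-\kappa$ and $H'\ge\underline h$ on $[-b-2B,\,b+2B]$.

Scale is not identified, so for $k\ge2$ I work on the sphere $\mathbb S=\{\beta:\|\beta\|=b\}$. The inner and outer radii of the identified set are

$$\underline r_T=\inf_{\beta\in\mathbb S\setminus\Theta_{\mathrm I}}\|\beta-\beta_0\|,\qquad \bar r_T=\sup_{\beta\in\mathbb S\cap\Theta_{\mathrm I}}\|\beta-\beta_0\|,$$

with $\underline r_T=2b$ if $\mathbb S\subseteq\Theta_{\mathrm I}$.

The following result limits every method based on one-period choice probabilities.

**Corollary 2.** *Let Assumption 3.1 hold, with the $W_t$ almost surely distinct. If $\|\beta-\beta_0\|\le\kappa/(4\bar hT)$, some element of $\mathcal M_\beta$ has the same distribution of $(Y_t,\mathbf X)$ as the data for every $t$.*

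## 4. Continuously distributed regressors

**Assumption 4.1.** $k\ge2$, the support of $\mathbf X$ is $(\mathbb B^k\times\mathbb B^d)^T$, and the $W_t$ are almost surely distinct.

**Theorem 3.** *Let Assumptions 3.1 and 4.1 hold.*

*(a) For all $T\ge2$,*

$$e^{-CT}\le\underline r_T\le\bar r_T\le Ce^{-cT}.$$

*(b) Suppose in addition that $d=1$, $H=\Lambda$, and $\alpha=0$ in the data. Let $\eta$ be independent of $\mathbf X$, with a fixed distribution on $[-m,m]$ whose support contains $\pm m$. Then*

$$\lim_{T\to\infty}\frac{-\log\underline r_T}{T}=\lim_{T\to\infty}\frac{-\log\bar r_T}{T}=I\equiv\frac12\log\frac{\cosh m+\cosh b}{\cosh m+1}.$$

Together with Corollary 2, this shows that the joint distribution of the outcomes improves the rate from at best $1/T$ to exponential.

The critic uses two periods with nearly equal $w_t$ to test Manski's inequality. The defender can escape only through very large coefficients. The critic uses the remaining periods to show that these must be exponentially rare, and part (b) computes how rare. When $m=0$, the exponent is $\log\cosh(b/2)$, the Chernoff information between the two most extreme choice probabilities.

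## 5. Individual trends

In this section $d=1$ and $W_t=t/T$. There are no near-stayers for fixed $T$.

### 5.1 An inequality that is robust to trends

**Proposition 1.** *Let $\beta\in\Theta_{\mathrm I}$. For almost every $\mathbf x$, all weights $\omega_t\ge0$, and all signs $\varsigma_t\in\{-1,1\}$ with $\varsigma_t\Delta x_t'\beta\ge0$,*

$$E\Big[\sum_{t<T}\omega_t\varsigma_t\Delta Y_t+\Big|\sum_{t<T}\omega_t\Delta Y_t\Big|\ \Big|\ \mathbf x\Big]\ge0. \tag{4}$$

*Proof.* If $a\ge0$, the index weakly increases from $t$ to $t+1$ whenever $\varsigma_t=1$. If $a\le0$, it weakly decreases whenever $\varsigma_t=-1$. The two linear forms $\sum_{\varsigma_t=1}\omega_t\Delta Y_t$ and $-\sum_{\varsigma_t=-1}\omega_t\Delta Y_t$ therefore form an admissible set. Twice their maximum is the integrand in (4). ∎

A useful choice is $\omega_t=t(T-t)/2$. With $\bar t=(T+1)/2$, it gives

$$\sum_{t<T}\omega_t\Delta Y_t=\sum_t(t-\bar t)Y_t,\qquad \sum_{t<T}\omega_t=N\equiv\sum_t(t-\bar t)^2=\frac{T(T^2-1)}{12}. \tag{5}$$

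Inequality (4) then says that a weighted average of Manski's scores may be negative, but by no more than the mean absolute slope from regressing each individual's outcomes on time.

### 5.2 Size of the identified set

**Theorem 4.** *Let Assumption 3.1 hold, with $k\ge2$.*

*(a) If the support of $(X_1,\dots,X_T)$ is $(\mathbb B^k)^T$ and $|\alpha|\le\sigma$, then*

$$\bar r_T\le C\big(\sigma T^{-1}+T^{-3/2}\big).$$

*(b) Suppose that, given $(\eta,\mathbf X)$, $\alpha$ has a density that lies in $[1/M,M]$ on an interval and vanishes elsewhere, for a fixed $M$. Then*

$$\underline r_T\ge\frac{c}{T\log T}.$$

When both sets of conditions hold, the radius is $1/T$ up to a logarithm. When the data contain no trends, part (a) gives a faster rate.

### 5.3 Identification of the sign

**Theorem 5.** *Let $k=1$, and let the data be generated by the model with $\beta_0>0$ and $\alpha=0$.*

*(a) Either $\Theta_{\mathrm I}=\mathbb R$ or $\Theta_{\mathrm I}=(0,\infty)$. The first case holds if and only if, for almost every $\mathbf x$ and all $\omega_t\ge0$,*

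$$\sum_{t<T}\omega_t\big|E[\Delta Y_t\mid\mathbf x]\big|\le E\Big[\Big|\sum_{t<T}\omega_t\Delta Y_t\Big|\ \Big|\ \mathbf x\Big]. \tag{6}$$

*(b) Let Assumption 3.1 also hold, with $X_t\in\{0,1\}$ and every path having positive probability. Let $\eta$ have a fixed distribution and be independent of $\mathbf X$. Let $\beta_0$ vary with $T$ so that the average treatment effect $\tau_T=E[H(\beta_0+\eta)-H(\eta)]$ satisfies $T^{3/2}\tau_T\to\tau<\infty$. Define*

$$\tau^*=\sqrt{24/\pi}\ E\Big[\sqrt{H(\eta)\{1-H(\eta)\}}\Big].$$

*For all large $T$, $\Theta_{\mathrm I}=(0,\infty)$ if $\tau>\tau^*$, and $\Theta_{\mathrm I}=\mathbb R$ if $\tau<\tau^*$.*

Part (a) allows arbitrary serial dependence. In the setting of part (b), the alternating path and the weights in (5) are asymptotically optimal for the critic.

## Appendix A: Additional remarks

**Remark A.1 (Computation).** The cones correspond to the faces of an arrangement of at most $\binom T2$ hyperplanes in $\mathbb R^d$, so there are $O(T^{2d})$ of them for fixed $d$. Condition (7) below is a linear program with one variable for each cone and each outcome sequence of positive probability. It requires no grid for $\alpha$ or $V_t$.

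**Remark A.2 (Scope).** The upper bounds on $\bar r_T$ use covariate paths of positive but small probability. They describe identification and are not rates of estimation. Theorem 2 relies on the researcher leaving the support of $\alpha$ unrestricted. With a known bound on $\alpha$, the first two periods in the proof of Theorem 3(a) would identify the direction of $\beta_0$.

**Remark A.3 (What remains open).** I do not know whether the logarithm in Theorem 4(b) can be removed. It comes from paths on which many of the lines $a\mapsto z_t(a)$ nearly overlap, as in the Kakeya problem. I also prove no matching lower bound for Theorem 4(a) when $\sigma=0$.

## Appendix B: Proofs

### B.1 Proofs for Section 2

**Proof of Theorem 1.** *Step 1: duality on one path.* Let $\mathcal K$ be the finite collection of cones $K(a)$ at $(\beta,\mathbf x)$. Let $\mathcal M_\beta(\mathbf x)$ be the set of distributions $P$ on $\{0,1\}^T$ for which there are probabilities $\pi(\cdot\mid y)$ on $\mathcal K$ with

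$$m_K\equiv E_P[\pi(K\mid Y)\,Y]\in K\quad\text{for all }K\in\mathcal K. \tag{7}$$

These constraints are linear in the joint probabilities $P(y)\pi(K\mid y)$. Hence $\mathcal M_\beta(\mathbf x)$ is a polytope, and it is closed under mixtures.

For fixed $P$, the attainable vectors $(m_K)_K$ form a compact convex set. This set misses the closed convex cone $\prod_KK$ if and only if there are $\lambda_K\in K^*$ with

$$0>\max_\pi\sum_K\lambda_K'm_K=E_P\Big[\max_K\lambda_K'Y\Big].$$

Thus $P\in\mathcal M_\beta(\mathbf x)$ if and only if it satisfies (3) for all admissible $\mathcal L$.

*Step 2: $\mu\in\mathcal M_\beta$ if and only if $\mu(\cdot\mid\mathbf x)\in\mathcal M_\beta(\mathbf x)$ almost everywhere.* Under Assumption 2.1,

$$E[Y_t\mid\alpha,\mathbf x]=P(V_1\ge-z_t(\alpha)\mid\alpha,\mathbf x),$$

so $E[Y\mid\alpha,\mathbf x]\in K(\alpha)$. Taking $\pi(K\mid y)=P(K(\alpha)=K\mid y,\mathbf x)$ gives (7).

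Conversely, suppose (7) holds. Draw $K$ from $\pi(\cdot\mid Y)$, and set $\alpha$ equal to a chosen point with $K(\alpha)=K$. The vector $q=E[Y\mid K,\mathbf x]$ lies in $K\cap[0,1]^T$. So there is a distribution $F$ on $\{-z_1,\dots,-z_T,-\max_tz_t-1\}$ with $F([-z_t,\infty))=q_t$ for all $t$.

Draw $V_t$ from $F$ conditioned on $[-z_t,\infty)$ if $Y_t=1$, and conditioned on the complement if $Y_t=0$. Then (1) holds, and $V_t\mid\alpha,\mathbf x\sim F$ for every $t$. The choices of $\pi$ and $\alpha$ solve semialgebraic conditions in $(\mathbf x,\mu(\cdot\mid\mathbf x))$, so they can be made Borel.

*Step 3: conclusion.* Steps 1 and 2 show that statements 1 and 4 are equivalent. The implications $1\Rightarrow2\Rightarrow3$ are immediate.

Suppose statement 4 fails. The dual cones have rational generators, so a single $\mathcal L$ with rational entries is admissible and violates (3) on a Borel set $\mathcal E$ of paths with positive probability. The bounded feature

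$$\phi=-1\{\mathbf x\in\mathcal E\}\max_{\lambda\in\mathcal L}\lambda'y$$

has positive mean under $\mu^*$ and nonpositive mean throughout $\mathcal M_\beta$. Rescaling it into $[0,1]$ gives $D(\beta)>0$. ∎

**Proof of Corollary 1.** The quantity $e(\beta)$ is unchanged if $x_t'\beta$ is replaced by $z_t(a)$. If $e\ge0$, then $z_2\ge\min(z_1,z_3)$ for every $a$. The forms $Y_2-Y_1$ and $Y_2-Y_3$ are then admissible, which gives the first inequality. The second is symmetric.

For the converse, let $a$ run over $\mathbb R$.

- If $e>0$, all four strict rankings with period 2 not lowest occur. Their cones cover $\{q_2\ge q_1\}\cup\{q_2\ge q_3\}$.
- If $e<0$, the cones cover $\{q_2\le q_3\}\cup\{q_2\le q_1\}$.
- If $e=0$, the increasing and decreasing cones occur.

Put the sequences 001 and 011 in group I, and 100 and 110 in group II. Put each other sequence in group I with probability $\vartheta$ and in group II otherwise. With $n=P(010)-P(101)$,

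$$E[1_{\mathrm I}(Y_2-Y_1)]=P(011)+\vartheta n,\qquad E[1_{\mathrm{II}}(Y_2-Y_3)]=P(110)+(1-\vartheta)n,$$

$$E[1_{\mathrm I}(Y_3-Y_2)]=P(001)-\vartheta n,\qquad E[1_{\mathrm{II}}(Y_1-Y_2)]=P(100)-(1-\vartheta)n.$$

The two row sums are the slacks in the two inequalities of the corollary. If a row has a nonnegative sum, some $\vartheta\in[0,1]$ makes both its entries nonnegative. Depending on the sign of $n$, one row is nonnegative for every $\vartheta$. In each of the three cases, both group means can therefore be placed in cones of $\mathcal K$, which gives (7). ∎

### B.2 Two lemmas and proofs for Section 3

Every cone $K(a)$ contains the constant vectors, so the coordinates of each $\lambda\in K(a)^*$ sum to zero.

Suppose the $w_t$ are distinct. Choose $a^*$ with the $w_t'a^*$ distinct, and label the periods so that these values increase. Large positive and negative multiples of $a^*$ generate the cone $K_+$ of nondecreasing vectors and the cone $K_-$ of nonincreasing vectors. Define the step sequences $y^j=(1\{t>j\})_{t\le T}$ for $1\le j<T$. If the coordinates of $\lambda$ sum to zero, differencing gives

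$$\|\lambda\|_1\le2\sum_{j<T}|\lambda'y^j|. \tag{8}$$

**Lemma 1.** *Let the $w_t$ be distinct, and let $P$ give probability at least $\rho$ to each $y^j$ and each $\mathbf 1-y^j$. If $\|E_PY-q\|_\infty\le\rho/2$ for some $a$ and $q\in K(a)$, then $P\in\mathcal M_\beta(\mathbf x)$.*

*Proof.* Take an admissible $\mathcal L$ and $\lambda_0\in\mathcal L\cap K(a)^*$. Let

$$R(y)=\max_{\lambda\in\mathcal L}\lambda'y-\lambda_0'y\ge0.$$

Because $y^j\in K_+$ and $\mathbf 1-y^j\in K_-$, the maximum is nonnegative at both sequences. Hence $R(y^j)\ge-\lambda_0'y^j$ and $R(\mathbf 1-y^j)\ge\lambda_0'y^j$. By (8), $E_PR\ge\rho\|\lambda_0\|_1/2$. Since $\lambda_0'q\ge0$, we also have $\lambda_0'E_PY\ge-\rho\|\lambda_0\|_1/2$. Adding the two bounds gives (3). ∎

**Lemma 2.** *If the $Y_t$ are independent Bernoulli variables with means in $[\kappa,1-\kappa]$, then $E|u'Y|\ge c_0\|u\|$ for all $u$, where $c_0=\kappa/4$.*

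*Proof.* For an independent copy $\tilde Y$, write $Y_t-\tilde Y_t=\epsilon_tB_t$. Here the $\epsilon_t$ are independent random signs and the $B_t$ are independent Bernoulli variables with $EB_t\ge\kappa$. Jensen's inequality and Khintchine's inequality $E|\sum_tu_t\epsilon_t|\ge\|u\|/\sqrt3$ give

$$2E|u'Y|\ge E\Big|\sum_tu_t\epsilon_tEB_t\Big|\ge\kappa\|u\|/\sqrt3.\qquad\blacksquare$$

**Proof of Theorem 2.** Condition on $(\alpha,\mathbf x)$ and set $q_t=P(V_1\ge-z_t(\alpha)\mid\alpha,\mathbf x)$, with the index evaluated at $\beta$. Then $q\in K(\alpha)$, and $q$ is within $\bar h\|\beta-\beta_0\|$ of the true mean in each coordinate. Lemma 1 places the conditional distribution of $Y$ in $\mathcal M_\beta(\mathbf x)$. Mix over $\alpha$ and apply Theorem 1. ∎

**Proof of Corollary 2.** Given $(\eta,\alpha,\mathbf x)$, let $p$ be the true mean of $Y$. Replace the distribution of $Y$ by a mixture of two distributions. The first, with weight $\kappa$, is uniform on the step sequences and their complements. The second is the product distribution with means $(p_t-\kappa/2)/(1-\kappa)$.

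The mixture has mean $p$. Lemma 1 applies with $\rho=\kappa/(2T)$ and $q_t=H(\eta+z_t(\alpha))$. Mix over $(\eta,\alpha)$. ∎

### B.3 Proof of Theorem 3

For $\beta\in\mathbb S\setminus\{\beta_0\}$, write $r=\|\beta-\beta_0\|$ and $v=(\beta_0-\beta)/r$. Then

$$v'\beta_0=r/2,\qquad v'\beta=-r/2. \tag{9}$$

**Part (a).** The lower bound is Theorem 2 with $\rho=\kappa^T$.

For the upper bound, let $\beta\in\Theta_{\mathrm I}\cap\mathbb S$ with $\beta\ne\beta_0$. We may assume $n=\lfloor(T-2)/(2d+1)\rfloor\ge1$. Set $\zeta=\min\{1,b/(2B)\}$. Consider paths within $\epsilon$ of the following values.

- Period 1 has $(x,w)=(v,0)$, and period 2 has $(-v,0)$.
- Group 0 consists of $n$ periods with $(\beta_0/b,0)$.
- Each of $2d$ further groups consists of $n$ periods with $x=-\beta_0/b$. Their values of $w$ are $\pm\zeta$ times the $d$ coordinate vectors.

These paths have positive probability for every $\epsilon>0$. Let $\bar Y_j$ be the average outcome in group $j$, and let $\gamma=\underline hb/2$.

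Take $\epsilon$ small. If $\|a\|_\infty<4b/\zeta$, then $z_2(a)>z_1(a)$ by (9). Otherwise there is a group $j\ne0$ whose indices all exceed those in group 0, by at least $\tfrac34\zeta\|a\|_\infty-2b>0$. The forms $Y_2-Y_1$ and $(\bar Y_j-\bar Y_0)/\gamma$, $j\ne0$, are therefore admissible.

In the data, $E[Y_2-Y_1\mid\mathbf x]\le-\underline hr/2$. The true indices in group 0 exceed those in the other groups by at least $b$, so $E[\bar Y_j-\bar Y_0\mid\eta,\alpha,\mathbf x]\le-2\gamma$. Hoeffding's inequality gives

$$P(\bar Y_j-\bar Y_0>-\gamma\mid\mathbf x)\le e^{-n\gamma^2}.$$

Outside these $2d$ events, the maximum in (3) equals $Y_2-Y_1$. On them, it exceeds $Y_2-Y_1$ by at most $1+1/\gamma$. Hence

$$0\le-\underline hr/2+2d(1+1/\gamma)e^{-n\gamma^2},$$

which proves (a).

**Part (b).** Let $\Psi(z)=\log(1+e^z)$. For $|s|\le b$, define

$$J(s,\eta)=\frac{b+s}{2b}\Psi(\eta+b)+\frac{b-s}{2b}\Psi(\eta-b)-\Psi(\eta+s).$$

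The function $J$ is concave in $s$, and $J(s,-\eta)=J(-s,\eta)$. Also

$$J(0,\eta)=\frac12\log\frac{\cosh\eta+\cosh b}{\cosh\eta+1}$$

decreases in $|\eta|$. It follows that

$$\min_{|\eta|\le m}J(0,\eta)=I,\qquad \min\{J(s,m),J(s,-m)\}\le\tfrac12\{J(s,m)+J(-s,m)\}\le I. \tag{10}$$

*Upper bound.* Keep periods 1 and 2 as in part (a), and require $w_1>w_2$. Use two groups of $n=\lfloor(T-2)/2\rfloor$ periods: group 0 near $(\beta_0/b,0)$ and group 1 near $(-\beta_0/b,1)$. Let $S$ be the sum of outcomes in group 1 minus the sum in group 0.

For small $\epsilon$, we have $z_2(a)>z_1(a)$ when $a\le4b$, and group 1 ranks above group 0 when $a>4b$. So $Y_2-Y_1$ and $S$ are admissible, and (3) gives

$$E[Y_1-Y_2\mid\mathbf x]\le E[(S+1)_+\mid\mathbf x]\le b^{-1}e^bE[e^{bS}\mid\mathbf x].$$

As $\epsilon\to0$, the conditional expectation $E[e^{bS}\mid\eta,\mathbf x]$ converges uniformly in $\eta$ to $e^{-2nJ(0,\eta)}$. By (10), $\underline hr\le b^{-1}e^be^{-2nI}$. Hence $\bar r_T\le Ce^{-IT}$.

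*Lower bound.* Fix $\delta>0$ and a path with distinct $w_t$. Let $s_t=x_t'\beta_0$, with average $\bar s$. By (10) and convexity of $\Psi$, some $\eta^*\in\{-m,m\}$ satisfies

$$\frac1T\sum_t\Psi(s_t+\eta^*)-\Psi(\bar s+\eta^*)\le I.$$

Let $P_\eta$ be the distribution of $Y$ given $(\eta,\mathbf x)$. Let $\nu$ make the $Y_t$ i.i.d. with mean $\Lambda(\bar s+\eta^*)$. Then

$$P_{\eta^*}(y)\ge\nu(y)\exp\Big\{\sum_t(s_t-\bar s)y_t-IT\Big\}.$$

Let $G$ be the event that the sum in the exponent is at least $-\delta T$. Chebyshev's inequality gives $\nu(G^c)\le b^2/(4\delta^2T)$. Moreover, $P_\eta\ge e^{-\delta T}P_{\eta^*}$ when $|\eta-\eta^*|\le\delta$. So, for some $c_\delta>0$ that does not depend on the path,

$$\mu^*(y\mid\mathbf x)\ge c_\delta e^{-(I+2\delta)T}\,1_G(y)\,\nu(y). \tag{11}$$

Take an admissible $\mathcal L$, with elements $\lambda_0\in K(0)^*$ and $\lambda_\pm\in K_\pm^*$. Let $u$ be the longer of the two vectors $\lambda_\pm-\lambda_0$. Since $\lambda_+'y^j\ge0\ge\lambda_-'y^j$, we have $|\lambda_0'y^j|\le\sqrt T\|u\|$. By (8), $\|\lambda_0\|_1\le2T^{3/2}\|u\|$.

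Under $\nu$, the variable $u'Y$ has mean zero. Lemma 2 and the Cauchy–Schwarz inequality give, for large $T$,

$$E_\nu[1_G(u'Y)_+]\ge\tfrac12c_0\|u\|-\tfrac12\nu(G^c)^{1/2}\|u\|\ge\tfrac14c_0\|u\|.$$

The vector with coordinates $E[\Lambda(x_t'\beta+\eta)]$ lies in $K(0)$ and is within $\bar hr$ of $E[Y\mid\mathbf x]$ in each coordinate. Also $\max_{\mathcal L}\lambda'Y\ge\lambda_0'Y+(u'Y)_+$. By (11),

$$E\Big[\max_{\mathcal L}\lambda'Y\,\Big|\,\mathbf x\Big]\ge\|u\|\Big(\tfrac14c_0c_\delta e^{-(I+2\delta)T}-2\bar hT^{3/2}r\Big).$$

For large $T$, uniformly over paths, this is nonnegative whenever $r\le e^{-(I+3\delta)T}$. Since $\delta$ is arbitrary, (b) follows. ∎

### B.4 Proof of Theorem 4

**Part (a).** Let $\beta\in\Theta_{\mathrm I}\cap\mathbb S$, with $r$ and $v$ as in (9). We may assume $r>4\sigma/T$ and $T\ge16\bar h/\underline h$. Consider paths with $\|x_t-(-1)^tv\|<r/(8b)$, which have positive probability.

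On these paths $\varsigma_t=(-1)^t$. The true index moves in the opposite direction by at least $r/2$, so $\varsigma_tE[\Delta Y_t\mid\mathbf x]\le-\underline hr/2$. Given $(\eta,\alpha)$, each $Y_t$ has mean within $\bar h(r+\sigma)$ of $H(\eta)$. Inequality (4) with the weights in (5) gives

$$\frac{\underline hrN}{2}\le E\Big[\Big|\sum_t(t-\bar t)Y_t\Big|\ \Big|\ \mathbf x\Big]\le\frac{\sqrt N}{2}+\frac{\bar h(r+\sigma)T^2}{4}.$$

Since $N\ge T^3/16$, the term in $r$ on the right is at most half the left side. Rearranging proves (a).

**Part (b).** Fix $(\eta,\mathbf x)$ and $\beta\in\mathbb S$. Let $A$ have the conditional distribution of $\alpha$. Let $P_a$ be the true distribution of $Y$ given $\alpha=a$, with mean $p(a)$. It suffices to show that the mixture $E[P_A]$ belongs to $\mathcal M_\beta(\mathbf x)$.

*Step 1: means that respect the false rankings.* Set $\varrho=1/\{8MT(1+\log T)\}$. Let $I_t$ be the set of $a$ with $|z_t(a)-z_s(a)|>\varrho$ for all $s\ne t$. The lines $z_t$ and $z_s$ have slopes that differ by $|t-s|/T$, so

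$$P(A\notin I_t)\le M\sum_{s\ne t}\frac{2\varrho T}{|t-s|}\le\frac12.$$

Define

$$q_t(a)=H(\eta+z_t(a))+\delta_t1\{a\in I_t\},\qquad \delta_t=\frac{E[p_t(A)-H(\eta+z_t(A))]}{P(A\in I_t)}.$$

Then $|\delta_t|\le2\bar hr$. A coordinate is adjusted only when its index is more than $\varrho$ from all the others. Hence $q(a)\in K(a)$ on the support of $A$, provided that $4\bar hr\le\underline h\varrho$. The difference $g=q-p$ satisfies

$$E[g(A)]=0,\qquad \|g(a)\|\le3\bar hr\sqrt T.$$

*Step 2: the critic's tests cannot vary quickly.* Take an admissible $\mathcal L$. Choose $\lambda(a)\in\mathcal L\cap K(a)^*$ as a function of the cone, and let

$$R(a)=E_{P_a}\Big[\max_{\mathcal L}\lambda'Y-\lambda(a)'Y\Big]\ge0.$$

Let $|a-\tilde a|\le c_0/(\bar h\sqrt T)$, so that $\|p(a)-p(\tilde a)\|\le c_0$. With $u=\lambda(\tilde a)-\lambda(a)$, Lemma 2 gives

$$\begin{aligned}R(a)+R(\tilde a)&\ge E_{P_a}(u'Y)_++E_{P_{\tilde a}}(-u'Y)_+\\&=\tfrac12\big\{E_{P_a}|u'Y|+E_{P_{\tilde a}}|u'Y|+u'(p(a)-p(\tilde a))\big\}\ge\tfrac12c_0\|u\|.\end{aligned}$$

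Let $\tilde A$ be an independent copy of $A$, let $n=\lceil2B\bar h\sqrt T/c_0\rceil$, and set $A_j=A+(j/n)(\tilde A-A)$. Each $A_j$ lies in the support interval and has density at most $2M$. Therefore $E[R(A_j)]\le2M^2E[R(A)]$. Summing the previous display over consecutive $A_j$ yields

$$E\|\lambda(A)-\lambda(\tilde A)\|\le\frac{8nM^2}{c_0}E[R(A)].$$

*Step 3: conclusion.* Use $\lambda(a)'q(a)\ge0$ and $E[\lambda(\tilde A)'g(A)]=0$. Under the mixture,

$$\begin{aligned}E\Big[\max_{\mathcal L}\lambda'Y\Big]&=E[R(A)]+E[\lambda(A)'p(A)]\\&\ge E[R(A)]-E\big[(\lambda(A)-\lambda(\tilde A))'g(A)\big]\\&\ge E[R(A)]\Big(1-\frac{24\bar hM^2n\sqrt T}{c_0}\,r\Big).\end{aligned}$$

The last factor is nonnegative when $r\le c/T$. The condition in Step 1 holds when $r\le c/(T\log T)$. ∎

### B.5 Proof of Theorem 5

**Part (a).** Every $\beta>0$ lies in $\Theta_{\mathrm I}$, by rescaling. Because $\alpha=0$ in the data, $E[\Delta Y_t\mid\mathbf x]$ is nonnegative when $\Delta x_t\ge0$ and nonpositive otherwise. If some $\beta\le0$ lies in $\Theta_{\mathrm I}$, take $\varsigma_t=-1$ when $\Delta x_t\ge0$ and $\varsigma_t=1$ otherwise. Then (4) is (6).

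Conversely, suppose (6) holds, and let $\beta$ be arbitrary. An admissible set contains an element of $K_+^*$ and an element of $K_-^*$. These are forms $\sum_t\omega_t^+\Delta Y_t$ and $-\sum_t\omega_t^-\Delta Y_t$ with $\omega^\pm\ge0$. Twice the expected maximum of the two is

$$\sum_t(\omega_t^+-\omega_t^-)E[\Delta Y_t\mid\mathbf x]+E\Big[\Big|\sum_t(\omega_t^++\omega_t^-)\Delta Y_t\Big|\ \Big|\ \mathbf x\Big].$$

This is nonnegative by (6) with $\omega=\omega^++\omega^-$. Hence $\beta\in\Theta_{\mathrm I}$.

**Part (b).** Let $\ell_t=(t-\bar t)/\sqrt N$, so that $\|\ell\|=1$. For $\omega\ge0$, define $u$ by $u'Y=\sum_t\omega_t\Delta Y_t$. The coordinates of $u$ sum to zero, and $\sum_t\omega_t=\sqrt N\,u'\ell$. Normalize $u'\ell=1$.

The left side of (6) is then at most $\tau_T\sqrt N$, with equality on the alternating path, and $\tau_T\sqrt N\to\tau/\sqrt{12}$. Write $s(\eta)^2=H(\eta)\{1-H(\eta)\}$. It remains to show that, uniformly over paths, the infimum of $E[|u'Y|\mid\mathbf x]$ over such $u$ converges to

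$$\tau^*/\sqrt{12}=\sqrt{2/\pi}\,E[s(\eta)].$$

We have $\beta_0=O(T^{-3/2})$, so $\kappa$ may be taken independent of $T$. By Lemma 2, we may restrict attention to $\|u\|\le1/c_0$. Given $\eta$, couple $Y$ with i.i.d. Bernoulli variables $\tilde Y_t$ of mean $H(\eta)$, so that $E|Y_t-\tilde Y_t|=O(T^{-3/2})$. This changes $E|u'Y|$ by $O(1/T)$.

Put $\xi_t=\tilde Y_t-H(\eta)$ and $U=\ell'\xi/s(\eta)$. Then $u'\tilde Y=u'\xi$. Given $\eta$, the variable $U$ converges in distribution to a standard normal $Z$ and has unit variance. The choice $u=\ell$, which is feasible by (5), therefore attains the stated limit.

For the lower bound, take a smooth $\psi$ with $|\psi|\le1$ and bounded first and second derivatives. A Taylor expansion in $\xi_t$ gives

$$E[\xi_t\psi(U)\mid\eta]=s(\eta)\,\ell_t\,E[\psi'(U)\mid\eta]+O(\ell_t^2).$$

Since $\sum_t|u_t|\ell_t^2\le\|u\|\max_t|\ell_t|=O(T^{-1/2})$,

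$$E|u'\xi|\ge E[u'\xi\,\psi(U)]=E[s(\eta)\psi'(U)]+O(T^{-1/2}),$$

uniformly in $u$. The right side converges to $E[s(\eta)]\,E[\psi'(Z)]=E[s(\eta)]\,E[Z\psi(Z)]$. The supremum of $E[Z\psi(Z)]$ over such $\psi$ is $\sqrt{2/\pi}$, which completes the proof. ∎

## References

Balas, E. (1998): "Disjunctive Programming: Properties of the Convex Hull of Feasible Points," *Discrete Applied Mathematics*, 89, 3–44.

Beyhum, J., G. Dhaene, C. Pakel, and M. Weidner (2026): "Approximate Operator Inversion for Average Effects in Nonlinear Panel Models," arXiv:2605.05037.

Botosaru, I., I. Loh, and C. Muris (2024): "An Adversarial Approach to Identification," arXiv:2411.04239.

Botosaru, I., I. Loh, and C. Muris (2026): "An Adversarial Approach for Models with a Linear-in-Measures Representation: Identification, Computation, and Inference," arXiv:2609.32076.

Botosaru, I., and J. L. Powell (2026): "Correlated Random Coefficient Distributions in Linear Panel Models," arXiv:2605.21367.

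Chamberlain, G. (1992): "Efficiency Bounds for Semiparametric Regression," *Econometrica*, 60, 567–596.

Chamberlain, G. (2010): "Binary Response Models for Panel Data: Identification and Information," *Econometrica*, 78, 159–168.

Chernozhukov, V., I. Fernández-Val, J. Hahn, and W. Newey (2013): "Average and Quantile Effects in Nonseparable Panel Models," *Econometrica*, 81, 535–580.

Chesher, A., A. M. Rosen, and Y. Zhang (2026): "The Projection Solution to the Incidental Parameter Problem," arXiv:2607.10043.

Córdoba, A. (1977): "The Kakeya Maximal Function and the Spherical Summation Multipliers," *American Journal of Mathematics*, 99, 1–22.

Dano, K., B. E. Honoré, and M. Weidner (2025): "Binary Choice Logit Models with General Fixed Effects for Panel and Network Data," working paper.

Gao, W. Y., and R. Wang (2024): "Identification in Nonlinear Dynamic Panel Models under Partial Stationarity," arXiv:2401.00264.

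Graham, B. S., and J. L. Powell (2012): "Identification and Estimation of Average Partial Effects in 'Irregular' Correlated Random Coefficient Panel Data Models," *Econometrica*, 80, 2105–2152.

Honoré, B. E., and E. Kyriazidou (2000): "Panel Data Discrete Choice Models with Lagged Dependent Variables," *Econometrica*, 68, 839–874.

Khan, S., M. Ponomareva, and E. Tamer (2023): "Identification of Dynamic Binary Response Models," *Journal of Econometrics*, 237.

Manski, C. F. (1987): "Semiparametric Analysis of Random Effects Linear Models from Binary Panel Data," *Econometrica*, 55, 357–362.

Mbakop, E. (2023): "Identification in Some Discrete Choice Models: A Computational Approach," arXiv:2305.15691.

Pakes, A., and J. Porter (2024): "Moment Inequalities for Multinomial Choice with Fixed Effects," *Quantitative Economics*, 15, 1–25.

Thomas, A. (2006): "Consistent Estimation of Binary-Choice Panel Data Models with Heterogeneous Linear Trends," *Econometrics Journal*, 9, 177–195.
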